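\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\W}{W}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\sY}{\mathsf Y}
\newcommand{\scr}{\mathsf s}
\newcommand{\cS}{\mathcal S}

\title{An elementary proof of sharp Wasserstein bounds for\\ denoising diffusion probabilistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Koike's sharp 2-Wasserstein error bound for denoising diffusion probabilistic models with a Lipschitz score, keeping the same hypotheses and constants. The proof is self-contained and uses no stochastic calculus. Each Gaussian step of the sampler is compared directly with the exact transition by an inequality that follows from integration by parts and $x+1/x\ge2$. The same argument yields Koike's companion bounds under a one-sided condition, for a Lipschitz learned score, and for log-concave targets. In the log-concave case it removes three hypotheses and most of the auxiliary estimates.

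\medskip\noindent\textit{Keywords}: Fisher information, log-concave distribution, Rosenblatt transform, sampling error, transport inequality.
\end{abstract}

\section{Introduction}

The \emph{denoising diffusion probabilistic model} (DDPM) \cite{SD15,HJA20} draws an approximate sample from a distribution $P^*$ on $\R^d$ by running a Markov chain with Gaussian transitions. Every transition costs one evaluation of a learned score, so it matters how fast the sampling error decreases with the step size $\eta$.

In the 2-Wasserstein distance, bounds of first order in $\eta$ appear in \cite{AVD25,BB25}, among other works. Koike \cite[Theorem 3.1]{Ko26} proved a bound of the optimal order $\sqrt d\,\eta$ for a wide class of variance schedules, and Hiro \cite{Hi26} obtained a related bound in terms of intrinsic dimension. These proofs compare the sampler with a diffusion driven by the same Brownian motion. Koike uses the F\"ollmer process. That proof takes from \cite{Ko26b} that this process is a weak solution of a stochastic differential equation with a martingale drift. It then represents the drift as an It\^o integral down to time zero and applies It\^o's isometry.

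We show that the diffusion can be dispensed with. First, we prove Koike's theorem exactly as stated, using only calculus in $\R^d$ (Theorem \ref{thm:main}). Second, we deduce the two variants \cite[Theorems 3.2 and 3.3]{Ko26} from the same recursion (Theorem \ref{thm:one}). Third, we obtain the log-concave bounds \cite[Theorems 3.5 and 3.6]{Ko26} under fewer hypotheses (Theorem \ref{thm:lc}).

The idea is as follows. After rescaling, the exact transition from a point $x$ over a step $h$ has density proportional to $u(y)e^{-|y-x|^2/(2h)}$ for a positive function $u$. If $Y$ has this density, then for every $a\in\R^d$,
\begin{equation}\label{eq:idea}
\W_2\big(Y,N(a,hI_d)\big)\le\|x+h\nabla\log u(Y)-a\|_2 .
\end{equation}
We take $N(a,hI_d)$ to be the transition of the sampler. No noise term is left on the right-hand side, and its bias--variance decomposition is the whole error recursion. The variance is controlled by the covariance of $Y$, which is an explicit Hessian.

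Inequality \eqref{eq:idea} is the classical Gaussian transport--information inequality, a consequence of the inequalities of Talagrand \cite{Ta96} and Gross \cite{Gr75}. We include a direct proof. Reeves and Pfister \cite{RP25} compared exact and Gaussian transitions in discrete time for the Kullback--Leibler divergence, and Xiong and Rao \cite{XR26} applied Talagrand's inequality step by step to Langevin samplers with noisy gradients. We retain from \cite{Ko26} the rescaling, the orthogonality of drift increments and the Lipschitz estimate for one step. The quadratic recursion is solved as in \cite[Lemma 11]{AVD25}.

Section \ref{sec:setting} defines the sampler and Section \ref{sec:results} states the results. The complete proof of Theorem \ref{thm:main} is in Sections \ref{sec:kernel}--\ref{sec:pf-main}. The rest of Section \ref{sec:proofs} and the appendix treat the companion bounds.

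\paragraph{Notation}
We write $|x|$ for the Euclidean norm and $\|A\|_{op}$ for the operator norm. The relation $A\preceq B$ means that $B-A$ is symmetric and positive semidefinite. For a random vector $Y$, put $\|Y\|_p=(\E|Y|^p)^{1/p}$ and $\Var[Y]=\Tr\Cov[Y]$. The distance $\W_2(P,Q)$ is the minimum of $\|Y-Y'\|_2$ over couplings with $Y\sim P$ and $Y'\sim Q$. Inside $\W_2$, a random vector or a density stands for its law. The density of $N(0,hI_d)$ is $\gamma_h$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

\section{Setting}\label{sec:setting}

We work in the setting of \cite{Ko26}. The target $P^*$ has a finite second moment, mean $\mu$ and covariance matrix $\Sigma$. Let $\xi\sim P^*$ and $Z\sim N(0,I_d)$ be independent. For $0<t<1$, let $\cS_tP^*$ be the law of $\sqrt t\,\xi+\sqrt{1-t}\,Z$, let $\pi_t$ be its density, and put $f_t=\pi_t/\gamma_1$.

\subsection{Variance schedule and sampler}

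Fix $0<t_0<\dots<t_N=1-\delta$ with $\delta\ge0$. For $0\le i<N$, put $h_i=t_{i+1}-t_i$ and $\beta_i=1-t_i/t_{i+1}$. Thus $\beta_i\le3/4$ means $t_{i+1}\le4t_i$. Given $\hat\mu\in\R^d$ and approximations $\scr_i$ of $\nabla\log\pi_{t_i}$, the DDPM sampler is
\[
\sY_0\sim N(\sqrt{t_0}\,\hat\mu,I_d),\qquad
\sY_{i+1}=\frac{\sY_i+\beta_i\scr_i(\sY_i)}{\sqrt{1-\beta_i}}+\sqrt{\beta_i}\,Z_i ,
\]
where the $Z_i\sim N(0,I_d)$ are independent of each other and of $\sY_0$.

\subsection{Assumptions on the learned score}

Let $\es:(0,1)\to[0,\infty)$ be non-decreasing. We use one of the following two conditions.
\begin{itemize}
\item[{[H]}] $\|(\nabla\log\pi_{t_i}-\scr_i)(\sY_i)\|_2\le\es(t_i)$ for $0\le i<N$.
\item[{[H$'$]}] The same bounds hold with $\sY_i$ replaced by a random vector with law $\cS_{t_i}P^*$.
\end{itemize}

\section{Main results}\label{sec:results}

The main theorem is the following.

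\begin{theorem}[{\cite[Theorem 3.1]{Ko26}}]\label{thm:main}
Assume {\rm[H]} and $\delta=0$, and let $\beta_i\le3/4$ and $h_i\le\eta$ for all $i$. Let $L:(0,1)\to[0,\infty)$ be a non-decreasing function with
\[
-tL(t)I_d\preceq\nabla^2\log f_t(x)\preceq tL(t)I_d\qquad(0<t<1,\ x\in\R^d).
\]
Then
\begin{multline*}
\W_2(\sY_N,P^*)\le e^{\int_{t_0}^{t_N}L(s)\dd s}\Bigg\{t_0\Bigg(|\mu-\hat\mu|+\sqrt{d\int_0^{t_0}L(s)^2\dd s}\Bigg)\\
+\sqrt d\,\eta\sqrt{\int_{t_0}^{t_N}L(s)^2\dd s}+2\int_{t_0}^{t_N}\frac{\es(s)}{\sqrt s}\dd s\Bigg\}.
\end{multline*}
\end{theorem}

\begin{proof}
See Sections \ref{sec:kernel}--\ref{sec:pf-main}.
\end{proof}

The companion bounds involve early stopping, and we state them for the stopped target $\cS_{t_N}P^*$.

\begin{theorem}[{cf.\ \cite[Theorems 3.2 and 3.3]{Ko26}}]\label{thm:one}
Let $t_0\vee\delta\le1/2$, and let $\beta_i\le3/4$ and $h_i\le\eta\sqrt{1-t_{i+1}}$ for all $i$. Let $L:(0,1)\to[0,\infty)$ be non-decreasing, and assume one of the following.
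\begin{itemize}
\item[\rm(a)] {\rm[H]} holds and $\nabla^2\log f_t\preceq tL(t)I_d$ for $0<t<1$. In this case put $M=d\int_0^{t_0}(2\vee L(s))^2\dd s$.
\item[\rm(b)] {\rm[H$'$]} holds and each $\scr_i$ is Lipschitz with $-\frac{2t_i}{1-t_i}I_d\preceq I_d+\nabla\scr_i\preceq t_iL(t_i)I_d$ almost everywhere. In this case put $M=\Tr\Sigma+d$.
\end{itemize}
Then $\W_2(\sY_N,\cS_{t_N}P^*)$ is at most
\[
\sqrt2\,e^{\int_{t_0}^{t_N}L(s)\dd s}\left\{t_0\big(|\mu-\hat\mu|+\sqrt M\big)+\eta\sqrt{\Tr\Sigma+d\log(1/\delta)}+2\int_{t_0}^{t_N}\frac{\es(s)}{\sqrt s}\dd s\right\}.
\]
\end{theorem}

\begin{proof}
See Section \ref{sec:pf-one}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorems 3.5 and 3.6]{Ko26}}]\label{thm:lc}
Let $P^*$ be log-concave and assume {\rm[H]}. Let $t_0\vee\delta\le1/2$, and let $\beta_i\le3/4$ and $h_i\le\eta\sqrt{t_{i+1}\wedge(1-t_{i+1})}$ for all $i$. Put
\[
\Lambda=1\vee\|\Sigma\|_{op},\qquad b=|\mu-\hat\mu|,\qquad
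\mathcal D=\eta\big(\Lambda\sqrt{d\log(1/t_0)}+\sqrt{d\log(1/\delta)}\big).
\]
Then, for a universal constant $C$,
\[
\W_2(\sY_N,\cS_{t_N}P^*)\le C(\mathcal E+\mathcal D)+2\int_{t_0}^{t_N}\frac{\es(s)}{s^{3/2}}\dd s
\]
with either of the following choices:
\begin{itemize}
\item[\rm(a)] $\mathcal E=b+\Lambda\sqrt{dt_0}$;
\item[\rm(b)] $\mathcal E=\sqrt{\Lambda t_0}\,\big(b+\Lambda\sqrt{dt_0}\big)+\sqrt\Lambda\,t_0b^2$, provided that $t_0\le(\Lambda d^2)^{-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section \ref{sec:pf-lc} for (a) and Appendix \ref{sec:app} for (b).
\end{proof}

\begin{rmk}[Early stopping]
To pass to $P^*$, add
\[
\W_2(\cS_{t_N}P^*,P^*)\le\|(\sqrt{t_N}-1)\xi+\sqrt\delta Z\|_2\le\sqrt{\delta^2(\Tr\Sigma+|\mu|^2)+d\delta}.
\]
The corresponding term in \cite{Ko26} omits $|\mu|^2$, which is needed for non-centered targets. Indeed, for $P^*=N(\mu,I_d)$, $\hat\mu=\mu$ and exact scores, $\W_2(\sY_N,P^*)=(1-\sqrt{t_N})|\mu|$. Theorem \ref{thm:main} is not affected.
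\end{rmk}

\begin{rmk}[Comparison of the companion bounds]
In Theorem \ref{thm:one}(a), $\sqrt M$ is within a factor $\sqrt2$ of the expression in \cite{Ko26}. Theorem \ref{thm:lc} drops the conditions $t_0\ge2^{-8}\eta^2$, $\sqrt{\Lambda d\log(1/t_0)}\,\eta\le1$ and $t_0\le c(\Lambda\log^4(d+1))^{-1}$ used there. It also lowers the coefficient of $b^2$ from $(t_0/\Lambda)^{1/4}$ to $\sqrt\Lambda\,t_0$.

Like the original, Theorem \ref{thm:lc} relies on a deep estimate of Guan \cite{Gu24}. We use only its isotropic statement, whereas \cite{Ko26} reworks its proof for general $\Sigma$. We do not need the operator-norm bound for the covariance process, the third-moment estimate, the Burkholder--Davis--Gundy inequality or the uniform smoothness of $L^p$.
\end{rmk}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The exact transition and the DDPM step}\label{sec:kernel}

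For $0<t<1$, let $p_t$ be the density of $X_t=t\xi+\sqrt{t(1-t)}\,Z$, and put
\[
u_t=p_t/\gamma_t,\qquad v_t=\nabla\log u_t,\qquad J(t)=\Var[v_t(X_t)],\qquad J(0)=0 .
\]
Since $u_t(x)=f_t(x/\sqrt t)$, we have $\nabla v_t(x)=t^{-1}(\nabla^2\log f_t)(x/\sqrt t)$. Completing the square gives
\begin{equation}\label{eq:heat}
u_t(x)=\int\frac{\gamma_{1-t}(y-x)}{\gamma_1(y)}P^*(\mathrm dy),\qquad\text{and hence}\qquad u_s=u_t*\gamma_{t-s}\quad(0<s<t<1).
\end{equation}
Up to a Gaussian factor, both integrals are everywhere finite Laplace transforms, so we may differentiate under the integral sign. The first one and Bayes' formula give
\begin{equation}\label{eq:tweedie}
v_t(X_t)=\frac{\E[\xi\mid X_t]-X_t}{1-t}=\E\Big[\xi-\sqrt{\tfrac t{1-t}}\,Z\Bigm|X_t\Big].
\end{equation}
In particular,
\begin{equation}\label{eq:J}
\E[v_t(X_t)]=\mu,\qquad J(t)\le\Tr\Sigma+\frac{d\,t}{1-t}.
\end{equation}

By \eqref{eq:heat}, for $0<s<t<1$ and $h=t-s$, the function
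\[
K_{s,t}(x,y)=\frac{u_t(y)\gamma_h(y-x)}{u_s(x)}
\]
is a probability density in $y$. This is the exact transition. It satisfies
\begin{equation}\label{eq:Kscore}
y+h\nabla_y\log K_{s,t}(x,y)=x+hv_t(y).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $X\sim p_s$ and, given $X=x$, let $X'$ have density $K_{s,t}(x,\cdot)$. Then $X'\sim p_t$, and
\begin{gather}
\Cov[X'\mid X=x]=h\big(I_d+h\nabla v_s(x)\big)\quad\text{for all }x,\label{eq:cov}\\
\E[v_t(X')\mid X]=v_s(X),\qquad \|v_t(X')-v_s(X)\|_2^2=J(t)-J(s).\label{eq:mart}
\end{gather}
\end{lemma}

\begin{proof}
The density of $X'$ is $u_t\cdot(\gamma_s*\gamma_h)=p_t$. Differentiating $\log u_s=\log(u_t*\gamma_h)$ once gives $\E[X'\mid X=x]=x+hv_s(x)$, and differentiating twice gives \eqref{eq:cov}. By \eqref{eq:J} and \eqref{eq:Kscore}, $\nabla_yK_{s,t}(x,\cdot)$ is integrable for almost every $x$, so its integral is zero. Integrating \eqref{eq:Kscore} against $K_{s,t}(x,\cdot)$ therefore gives the first identity in \eqref{eq:mart}. The second is the law of total variance.
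\end{proof}

Put $T_i(x)=x+h_iv_{t_i}(x)$. The rescaled sampler $\hat X_i=\sqrt{t_i}\,\sY_i$ satisfies $\hat X_0\sim N(t_0\hat\mu,t_0I_d)$ and
\[
\hat X_{i+1}=\hat T_i(\hat X_i)+\sqrt{h_i}\,Z_i,\qquad
\hat T_i(x)=T_i(x)+\frac{h_i}{\sqrt{t_i}}(\scr_i-\nabla\log\pi_{t_i})\Big(\frac x{\sqrt{t_i}}\Big).
\]
With $\eps_i=h_i\es(t_i)/\sqrt{t_i}$, condition [H] says that $\|(T_i-\hat T_i)(\hat X_i)\|_2\le\eps_i$. If $\beta_i\le3/4$, then
\begin{equation}\label{eq:eps}
\eps_i\le2\int_{t_i}^{t_{i+1}}\frac{\es(s)}{\sqrt s}\dd s .
\end{equation}

\subsection{Abstract error bounds}

We first prove the Gaussian transport--information inequality. The device of integrating by parts against both a transport map and its inverse is that of \cite{BGG12}, where the Brenier map is used. The explicit Rosenblatt transform \cite{Ro52} is enough here.

\begin{lemma}\label{lem:WI}
Let $Y$ have a positive $C^1$ density $\nu$ on $\R^d$, with $Y$ and $\nabla\log\nu(Y)$ square integrable. Then for all $a\in\R^d$ and $h>0$,
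\[
\W_2\big(Y,N(a,hI_d)\big)\le\|Y+h\nabla\log\nu(Y)-a\|_2 .
\]
\end{lemma}

\begin{proof}
By translating and scaling, take $a=0$ and $h=1$. Put $\sigma=-\nabla\log\nu(Y)$. If $g(Y)\in L^2$ and $g$ is non-decreasing and locally absolutely continuous in $y_j$, then
\begin{equation}\label{eq:ibp}
\E[g(Y)\sigma_j]=\E[\partial_jg(Y)].
\end{equation}
To see this, integrate by parts with a cutoff $\chi(y_j/n)\uparrow1$, and use dominated convergence on the left and monotone convergence on the right.

Let $F_j$ be the conditional distribution function of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and let $\Phi$ be the standard normal distribution function. The variables $G_j=\Phi^{-1}(F_j(Y_j))$ form a standard Gaussian vector $G$. When the earlier coordinates are fixed, $Y_j$ and $G_j$ are increasing, locally absolutely continuous functions of each other, because $\nu>0$. Put $r_j=\partial G_j/\partial Y_j>0$.

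By \eqref{eq:ibp}, $\E[Y_j\sigma_j]=1$ and $\E[G_j\sigma_j]=\E[r_j]$. The same formula with $G$ in place of $Y$ gives $\E[Y_jG_j]=\E[1/r_j]$. Hence
\[
\E\langle Y-G,\,G-\sigma\rangle=\sum_{j=1}^d\E\Big[r_j+\frac1{r_j}-2\Big]\ge0 .
\]
Expanding the square of $Y-\sigma=(Y-G)+(G-\sigma)$ now gives $\|Y-G\|_2\le\|Y-\sigma\|_2$.
\end{proof}

Taking $\nu=p_{t_0}$, $h=t_0$ and $a=t_0\hat\mu$ bounds the initialization error:
\begin{equation}\label{eq:init}
\W_2(\hat X_0,p_{t_0})\le t_0\|v_{t_0}(X_{t_0})-\hat\mu\|_2\le t_0\big(|\mu-\hat\mu|+\sqrt{J(t_0)}\big).
\end{equation}
Taking $\nu$ to be the exact transition bounds the error of every later step. Write $\Delta_i=J(t_{i+1})-J(t_i)$, which is nonnegative by \eqref{eq:mart}.

\begin{lemma}\label{lem:master}
Let $t_N<1$ and $U_{i+1}=H_i(U_i)+\sqrt{h_i}\,Z_i$, where $U_0\in L^2$ is independent of $(Z_i)$. Suppose that for each $i$, either
\begin{itemize}
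\item[\rm(i)] $T_i$ is $\ell_i$-Lipschitz and $\|(T_i-H_i)(U_i)\|_2\le\eps_i$, or
\item[\rm(ii)] $H_i$ is $\ell_i$-Lipschitz and $\|(T_i-H_i)(X_{t_i})\|_2\le\eps_i$.
\end{itemize}
Put $w_i=\W_2(U_i,p_{t_i})$ and $A_i=\prod_{j=i}^{N-1}\ell_j$, with $A_N=1$. Then
\[
w_N\le A_0w_0+\sum_{i=0}^{N-1}A_{i+1}\eps_i+\Bigg(\sum_{i=0}^{N-1}A_{i+1}^2h_i^2\Delta_i\Bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Couple $X\sim p_{t_i}$ optimally with $U_i$. Given $(X,U_i)$, draw $X'$ from $K_{t_i,t_{i+1}}(X,\cdot)$. Apply Lemma \ref{lem:WI} conditionally, with $a=H_i(U_i)$ and $h=h_i$. Its couplings are explicit, hence measurable in $(X,U_i)$, and averaging them couples $p_{t_{i+1}}$ with the law of $U_{i+1}$. By \eqref{eq:Kscore} and \eqref{eq:mart},
\[
w_{i+1}^2\le\|X+h_iv_{t_{i+1}}(X')-H_i(U_i)\|_2^2=\|T_i(X)-H_i(U_i)\|_2^2+h_i^2\Delta_i .
\]
Under (i) or (ii), the triangle inequality gives $w_{i+1}^2\le(\ell_iw_i+\eps_i)^2+h_i^2\Delta_i$. Multiply by $A_{i+1}^2$ and argue by induction, using $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$ for $x,y,z\ge0$.
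\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

It remains to bound the increments of $J$.

\begin{lemma}\label{lem:J}
Let $0\le s<t<1$. If $\|\nabla v_r(x)\|_{op}\le L(r)$ for all $0<r\le t$ and $x\in\R^d$, with $L$ non-decreasing, then $J(t)-J(s)\le d\int_s^tL(r)^2\dd r$.
\end{lemma}

\begin{proof}
An $\ell$-Lipschitz map $g$ satisfies $\Var[g(Y)]\le\E|g(Y)-g(\E Y)|^2\le\ell^2\Var[Y]$. For $s>0$ and $h=t-s$, Lemma \ref{lem:kernel} therefore gives
\[
J(t)-J(s)=\E\Var[v_t(X')\mid X]\le L(t)^2\E\Var[X'\mid X]\le d\,hL(t)^2\big(1+hL(s)\big).
\]
Sum this bound over a partition of $[s,t]$ and let the mesh tend to zero. The sums converge to $d\int_s^tL^2$, since $L$ is monotone and bounded on $[s,t]$. The case $s=0$ follows because $J(s)\le L(t)^2\Var[X_s]\to0$ as $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The Hessian hypothesis says that $\|\nabla v_t\|_{op}\le L(t)$. Suppose first that $t_N<1$, and apply Lemma \ref{lem:master}(i) to $(\hat X_i)$ with $\ell_i=1+h_iL(t_i)$. Since $L$ is non-decreasing, $A_i\le\exp\int_{t_0}^{t_N}L$. Using $h_i\le\eta$, \eqref{eq:eps} and \eqref{eq:init}, we get
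\[
\W_2(\hat X_N,p_{t_N})\le e^{\int_{t_0}^{t_N}L}\left\{t_0\big(|\mu-\hat\mu|+\sqrt{J(t_0)}\big)+\eta\sqrt{J(t_N)-J(t_0)}+2\int_{t_0}^{t_N}\frac{\es(s)}{\sqrt s}\dd s\right\}.
\]
By Lemma \ref{lem:J}, the right-hand side is at most the asserted bound.

For $t_N=1$, move only the last grid point to $t\in(t_{N-1},1)$. This preserves [H] and decreases $h_{N-1}$ and $\beta_{N-1}$, so the bound just proved applies. The vectors $\sY_i$ and $\scr_i(\sY_i)$ are square integrable by induction, using [H] and the Lipschitz continuity of the true scores. Hence, as $t\uparrow1$, the modified $\hat X_N$ tends to $\sY_N$ in $L^2$. Also $X_t\to\xi$ in $L^2$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{sec:pf-one}

The step condition forces $t_N<1$. In case (a), \eqref{eq:cov} gives $0\preceq\nabla T_i\preceq(1+h_iL(t_i))I_d$. Letting $t\uparrow1$ in \eqref{eq:cov} also gives $\nabla v_s\succeq-(1-s)^{-1}I_d$. Thus $\|\nabla v_s\|_{op}\le2\vee L(s)$ for $s\le t_0$, and $J(t_0)\le M$ by Lemma \ref{lem:J}. In case (b), $h_i\le1-t_i$ gives $-I_d\preceq\nabla\hat T_i\preceq(1+h_iL(t_i))I_d$ almost everywhere, and $J(t_0)\le M$ by \eqref{eq:J}. So Lemma \ref{lem:master} applies to $(\hat X_i)$ in both cases, with $\ell_i=1+h_iL(t_i)$.

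As in \cite{Ko26}, we sum by parts. Since $J$ is nonnegative and non-decreasing, every non-increasing $C^1$ function $\psi\ge0$ satisfies
\begin{equation}\label{eq:abel}
\sum_{i=0}^{N-1}\psi(t_{i+1})\Delta_i\le\psi(t_N)J(t_N)+\int_{t_0}^{t_N}|\psi'(s)|J(s)\dd s .
\end{equation}
With $\psi(t)=1-t$, \eqref{eq:J} gives $\sum_ih_i^2\Delta_i\le\eta^2(\Tr\Sigma+d\log(1/\delta))$. Now use \eqref{eq:eps}, \eqref{eq:init} and $\W_2(\sY_N,\cS_{t_N}P^*)=t_N^{-1/2}w_N\le\sqrt2\,w_N$. \qed

\subsection{Proof of Theorem \ref{thm:lc}(a)}\label{sec:pf-lc}

We use two known results. The first is that linear images and convolutions of log-concave laws are log-concave \cite{Pr73}. The second is Guan's bound \cite{Gu24}, in the integrated form given by \cite[Lemma 2.3, (9) and (10)]{KL25}: if $\zeta$ is log-concave in $\R^d$ with mean zero and covariance $I_d$, and $Z'\sim N(0,I_d)$ is independent of $\zeta$, then
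\begin{equation}\label{eq:guan}
\big\|\E[\zeta\mid\sqrt r\,\zeta+Z']\big\|_2^2\lesssim d\,r\qquad(r>0).
\end{equation}
We pass to a general covariance by degrading the observation, as \cite[Lemma 2.2]{KL25} does for projections.

\begin{lemma}\label{lem:Jlc}
If $P^*$ is log-concave, then $J(t)\lesssim\Lambda^2d\,t+d\,t/(1-t)$ for $0<t<1$.
\end{lemma}

\begin{proof}
For $t>1/2$ this follows from \eqref{eq:J}. Let $t\le1/2$ and $\tau=t/(1-t)$. Write $\xi=\mu+\Sigma^{1/2}\zeta$ with $\zeta$ as in \eqref{eq:guan}, adding an independent Gaussian component on $\ker\Sigma$ if necessary. Observing $X_t$ amounts to observing $\sqrt\tau\,\Sigma^{1/2}\zeta+Z$. Jointly with $\zeta$, this vector has the same law as
\[
B\big(\sqrt{\Lambda\tau}\,\zeta+Z'\big)+(I_d-B^2)^{1/2}Z'',\qquad B=(\Sigma/\Lambda)^{1/2}\preceq I_d,
\]
where $Z''$ is a further independent standard Gaussian vector. By Jensen's inequality and \eqref{eq:guan},
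\[
\Var\big[\E[\xi\mid X_t]\big]\le\Lambda\big\|\E[\zeta\mid\sqrt{\Lambda\tau}\,\zeta+Z']\big\|_2^2\lesssim\Lambda^2d\,t .
\]
Since $\Var[X_t]\le\Lambda d\,t$, the claim follows from \eqref{eq:tweedie}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}(a)]
Since $p_t$ is log-concave, $\nabla v_t\preceq t^{-1}I_d$. Together with \eqref{eq:cov}, this shows that $T_i$ is $(t_{i+1}/t_i)$-Lipschitz. So Lemma \ref{lem:master}(i) holds with $A_i=t_N/t_i$:
\begin{equation}\label{eq:lc}
\frac{w_N}{t_N}\le\frac{w_0}{t_0}+\sum_i\frac{\eps_i}{t_{i+1}}+\Bigg(\sum_i\frac{h_i^2}{t_{i+1}^2}\Delta_i\Bigg)^{1/2}.
\end{equation}
The first term is $\lesssim b+\Lambda\sqrt{dt_0}$ by \eqref{eq:init} and Lemma \ref{lem:Jlc}. The second is at most $2\int_{t_0}^{t_N}s^{-3/2}\es(s)\dd s$ by \eqref{eq:eps}. For the third, $t\wedge(1-t)\le2t(1-t)$ gives $h_i^2/t_{i+1}^2\le2\eta^2\psi(t_{i+1})$ with $\psi(t)=(1-t)/t$. By \eqref{eq:abel}, Lemma \ref{lem:Jlc} and $t_0\le1/2$,
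\begin{equation}\label{eq:D}
\sum_i\frac{h_i^2}{t_{i+1}^2}\Delta_i\lesssim\eta^2\left\{\Lambda^2d+\int_{t_0}^{t_N}\Big(\frac{\Lambda^2d}s+\frac d{s(1-s)}\Big)\dd s\right\}\lesssim\mathcal D^2 .
\end{equation}
Finally, $\W_2(\sY_N,\cS_{t_N}P^*)=t_N^{-1/2}w_N\le w_N/t_N$.
\end{proof}

\appendix
\section{Appendix: Proof of Theorem \ref{thm:lc}(b)}\label{sec:app}

We show that at early times the chain stays, with high probability, in a ball on which $v_t$ is $O(\Lambda)$-Lipschitz. Translating $\xi$ and $\hat\mu$ by $-\mu$, each $\sY_i$ by $-\sqrt{t_i}\,\mu$, and the scores accordingly, we may assume $\mu=0$.

Borell's lemma \cite{Bo74} implies that every real log-concave variable $V$ satisfies $\|V\|_p\lesssim p\|V\|_2$ for $p\ge1$. Hence there is a universal $c_0\in(0,1]$ such that, for all unit vectors $\theta$,
\begin{equation}\label{eq:borell}
\|\langle\theta,\xi\rangle\|_p\lesssim p\sqrt\Lambda,\qquad \E e^{4R|\langle\theta,\xi\rangle|}\le2,\qquad\text{where }R=c_0/\sqrt\Lambda .
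\end{equation}

\begin{lemma}\label{lem:local}
There is a universal $C_0$ such that $|v_t(x)|\le C_0\sqrt\Lambda$ and $\|\nabla v_t(x)\|_{op}\le C_0\Lambda$ whenever $t\le(2\Lambda d)^{-1}$ and $|x|\le R$.
\end{lemma}

\begin{proof}
By \eqref{eq:heat}, $v_t(x)=(m-x)/(1-t)$ and $\nabla v_t(x)=(1-t)^{-2}\Gamma-(1-t)^{-1}I_d$. Here $m$ and $\Gamma$ are the mean and covariance matrix of the probability measure proportional to
\[
\exp\Big(\frac{\langle x,y\rangle-t|y|^2/2}{1-t}\Big)P^*(\mathrm dy).
\]
By Jensen's inequality, the normalizing constant is at least $e^{-t\Tr\Sigma}\ge e^{-1/2}$. The second moment in a unit direction $\theta$ is thus at most $e^{1/2}\E[\langle\theta,\xi\rangle^2e^{2|\langle x,\xi\rangle|}]$. This is $\lesssim\Lambda$ by the Cauchy--Schwarz inequality and \eqref{eq:borell}. Hence $|m|^2+\|\Gamma\|_{op}\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lc}(b)]
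Put $\rho=\sqrt{\Lambda t_0}\le1/d$ and $\kappa=\min\{c_0/(3C_0),\,c_0^2/72\}$. If $\rho>\kappa$, part (a) suffices. It also suffices if $t_0b>R/6$, since then
\[
\Lambda\sqrt{dt_0}\le\sqrt\Lambda\le(\sqrt\Lambda\,t_0)^{-1}\lesssim b\lesssim\sqrt\Lambda\,t_0b^2 .
\]
So assume $\rho\le\kappa$ and $t_0b\le R/6$. Then $t_0\le\kappa\rho/\Lambda<t_N$. Since $t_{i+1}\le4t_i$, there is $k<N$ with $\kappa\rho/(4\Lambda)<t_k\le\kappa\rho/\Lambda$. In particular, $t_k\le(2\Lambda d)^{-1}$.

Let $U_0=\hat X_0$, and couple $U_0'\sim p_{t_0}$ optimally with it, independently of $(Z_i)$. Run both chains by $x\mapsto T_i(x)+\sqrt{h_i}\,Z_i$, and put $D_i=U_i-U_i'$. Since $T_i$ is $(t_{i+1}/t_i)$-Lipschitz, $|D_i|/t_i$ is non-increasing and
\[
\frac{\|\hat X_N-U_N\|_2}{t_N}\le\sum_i\frac{\eps_i}{t_{i+1}}\le2\int_{t_0}^{t_N}\frac{\es(s)}{s^{3/2}}\dd s .
\]
The chain $(U_i')$ has no initialization or score error, so \eqref{eq:lc} and \eqref{eq:D} give $\W_2(U_N',p_{t_N})/t_N\lesssim\mathcal D$. It remains to show that $\|D_N\|_2/t_N\lesssim\rho(b+\Lambda\sqrt{dt_0})$.

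Put $S_j=\sum_{i<j}\sqrt{h_i}\,Z_i$. Let $\mathcal G$ be the event that $|U_0|$, $|U_0'|$ and $\max_{j\le k}|S_j|$ are all at most $R/3$. We have
\[
U_j=U_0+S_j+\sum_{i<j}h_iv_{t_i}(U_i),\qquad C_0\sqrt\Lambda\,t_k\le R/3,
\]
and likewise for $U_j'$. By Lemma \ref{lem:local} and induction, $|U_j|\vee|U_j'|\le R$ for all $j\le k$ on $\mathcal G$. On this event, the same lemma gives $|D_k|\le e^{C_0\Lambda t_k}|D_0|\le2|D_0|$. Therefore
\begin{equation}\label{eq:split}
\frac{\|D_N\|_2}{t_N}\le\frac{2\|D_0\|_2}{t_k}+\frac{\|D_0\|_4}{t_0}\Pr(\mathcal G^c)^{1/4}.
\end{equation}
Since $t_0/t_k\lesssim\rho$, the first term is $\lesssim\rho(b+\Lambda\sqrt{dt_0})$ by \eqref{eq:init} and Lemma \ref{lem:Jlc}.

For the second term, \eqref{eq:borell} and $\rho\le1/d$ give
\[
\|U_0-t_0\hat\mu\|_{24}+\|U_0'\|_{24}\lesssim\sqrt{dt_0}\lesssim\sqrt\rho\,R .
\]
As $t_0|\hat\mu|\le R/6$, Markov's inequality yields $\Pr(|U_0|\vee|U_0'|>R/3)\lesssim\rho^{12}$. Doob's inequality for the submartingale $\exp(|S_j|^2/(4t_k))$, $j\le k$, yields
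\[
\Pr\Big(\max_{j\le k}|S_j|>R/3\Big)\le2^{d/2}e^{-R^2/(36t_k)}\le e^{-1/\rho}\lesssim\rho^{12}.
\]
The second term in \eqref{eq:split} is thus $\lesssim\rho^3(b+\sqrt{d/t_0})\le\rho(b+\Lambda\sqrt{dt_0})$, as required.
\end{proof}

\end{document}
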